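# Approximating the inverse optimal value problem on minimum spanning tree under Hamming distance and other nonconvex costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse optimal value problem on minimum spanning tree, the edge weights of a network are changed so that a given spanning tree $T^0$ becomes minimum and has weight exactly $K$. We minimize a sum of edge costs, each of which may be any lower semicontinuous function that does not decrease as the weight moves away from its original value. This covers the weighted sum-type Hamming distance, fixed charges, concave costs and bound constraints. The costs are given either explicitly as piecewise linear functions, or by an oracle for their sublevel sets together with crude bounds on the optimal cost. For every fixed $\varepsilon>0$ we obtain a deterministic polynomial time $(2+\varepsilon)$-approximation algorithm. On networks excluding a fixed minor we obtain a polynomial time approximation scheme. Both algorithms meet the value $K$ exactly, and both are strongly polynomial under the Hamming distance. The factor 2 is best possible under the Small Set Expansion Hypothesis unless P = NP, even for the unit Hamming distance with $T^0$ a star. An example illustrates the method.

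**Keywords** Minimum spanning tree · Inverse optimal value problem · Hamming distance · Approximation algorithm · Hardness of approximation

## 1 Introduction

Changing a link of a transportation or communication network often has a set-up cost that does not depend on the size of the change. Inverse problems on such networks therefore lead naturally to nonconvex costs. Let $G=(V,E,\boldsymbol w)$ be a connected undirected network with $n\ge2$ vertices, edges $e_1,\dots,e_m$ and weights $w_1,\dots,w_m$. Parallel edges are allowed and loops are not. We write $\Gamma$ for the set of spanning trees and abbreviate minimum spanning tree to **MST**.

Each edge has a cost function $f_i:\mathbb R\to[0,\infty]$ with $f_i(w_i)=0$. Throughout, we assume that

$$I_i(\beta)=\{v\in\mathbb R\mid f_i(v)\le\beta\}$$

is a closed, possibly unbounded, interval for every $\beta\ge0$. Equivalently, $f_i$ is lower semicontinuous and does not decrease as $v$ moves away from $w_i$ in either direction. Given a spanning tree $T^0$ and a number $K$, the problem $\mathbf{IOVMST}_f$ asks for a weight vector $\bar{\boldsymbol w}$ such that

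(1) $T^0$ has weight $K$ under $\bar{\boldsymbol w}$;

(2) no spanning tree is lighter than $T^0$ under $\bar{\boldsymbol w}$;

(3) the total modification cost is minimum.

Its mathematical model is

$$\begin{aligned}\min_{\bar{\boldsymbol w}}\ &\sum_{e_i\in E}f_i(\bar w_i)\\ \text{s.t. }&\sum_{e_i\in T^0}\bar w_i=K,\\ &\sum_{e_j\in T}\bar w_j\ge K,\qquad\forall T\in\Gamma.\end{aligned}\tag{1.1}$$

We denote the optimal value by OPT and assume that it is finite.

The main example is the *weighted sum-type Hamming distance with bounds*. Here $f_i(v)=c_i$ for each $v\ne w_i$ in a given closed interval containing $w_i$, and $f_i(v)=\infty$ outside it. The *unit* Hamming distance has all $c_i=1$ and counts the changed edges. The model also contains fixed charges plus linear costs, concave costs, and different prices for increases and decreases. For instance, in the application of [25], weights are interception probabilities that are changed by training agents. A fee for opening each training course makes the cost nonconvex.

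Zhang, Guan and Zhang [25] introduced the constraints of (1.1) and solved the problem under the unit $l_\infty$ norm in $O(mn)$ time. They proposed the weighted $l_\infty$ norm, the $l_1$ norm and the Hamming distance for further study. Polynomial algorithms have since been found for the unit $l_\infty$ norm with lower bounds [24], the bottleneck Hamming distance [22], the weighted $l_\infty$ norm [14] and the weighted $l_1$ norm (see the account in [26]). Each of these objectives is convex or of bottleneck type. We know of no earlier approximation algorithm for the sum-type Hamming distance. Inverse optimal value problems for linear programs go back to Ahmed and Guan [1].

If the value $K$ is not prescribed, we obtain the inverse MST problem. It is polynomially solvable under the $l_1$ and $l_\infty$ norms [21], under convex costs [13], and also under the sum-type Hamming distance [12].

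If instead the tree is not prescribed and weights only increase, we obtain the problems of Frederickson and Solis-Oba [9], including MST interdiction. For maximizing the MST weight within a deletion budget, the ratios 14, 4 and $2+\varepsilon$ are due to Zenklusen [23], Linhares and Swamy [15], and Luo et al. [16]. For reaching a target weight at minimum cost, Ostrovsky et al. [17] gave the ratio $O(\log n)$ for deletions, and Aissi et al. [3] gave the ratio 2 for unit increments. These algorithms are free to choose which cuts to make expensive. In (1.1) the cuts are the fundamental cuts of $T^0$, weights move in both directions, and the value must be met exactly.

We prove the following results.

- For every fixed $\varepsilon>0$, $\mathbf{IOVMST}_f$ has a deterministic polynomial time $(2+\varepsilon)$-approximation algorithm (Theorem 10).
- On networks excluding a fixed minor, such as planar networks, the ratio improves to $1+\varepsilon$ (Theorem 13).
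- Under the unit Hamming distance the problem is strongly NP-hard. Under the Small Set Expansion Hypothesis it is NP-hard to approximate within $2-\varepsilon$ (Theorem 16).

The algorithms read $f_i$ through an oracle returning the ends of $I_i(\beta)$, and they need bounds $0<B_1\le\mathrm{OPT}\le B_2$. Running time counts arithmetic operations, comparisons and oracle calls, and is logarithmic in $B_2/B_1$. For explicit piecewise linear costs, including the Hamming distance, no bounds need to be supplied and the time is polynomial in the input length (Corollary 14).

Like [15,16,23], we start from two solutions of a Lagrangian relaxation. The main new step is the way they are combined (Theorem 8). A non-tree edge constrains a whole path of $T^0$, and whether it must change depends on the largest new weight on that path. We cut $T^0$ into pieces so that, apart from a small error, each non-tree edge has to be paid for only in the two pieces containing its ends. This holds for all weight levels at once and gives the factor 2.

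Section 2 establishes the properties of the problem that we need. Section 3 presents the algorithms, and Sect. 4 proves the lower bound. Section 5 contains a computational example, and Sect. 6 concludes.

## 2 Properties of the problem IOVMST$_f$

For $e_j\notin T^0$, let $P_j$ be the path of $T^0$ joining the ends of $e_j$. For $e_i\in T^0$, let $P_i=\{e_i\}$ and $\Omega_i=\{e_j\notin T^0\mid e_i\in P_j\}$.

**Lemma 1** [2] *$T^0$ is an MST under $\bar{\boldsymbol w}$ if and only if $\bar w_i\le\bar w_j$ whenever $e_j\notin T^0$ and $e_i\in P_j$.*

It is enough to choose the weights of the tree edges. For $\boldsymbol x\in\mathbb R^{T^0}$, put $\sigma(\boldsymbol x)=\sum_{e_i\in T^0}x_i$ and

$$\hat w_j(\boldsymbol x)=\begin{cases}x_j,&\text{if }e_j\in T^0,\\ \max\{w_j,\ \max_{e_i\in P_j}x_i\},&\text{if }e_j\notin T^0.\end{cases}\tag{2.1}$$

By Lemma 1, $\hat{\boldsymbol w}(\boldsymbol x)$ is feasible for (1.1) whenever $\sigma(\boldsymbol x)=K$. Let $R=\max_j|w_j|$ and $M=|K|+nR$.

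**Lemma 2** *Problem (1.1) has an optimal solution $\hat{\boldsymbol w}(\boldsymbol x)$ with $|x_i|\le M$ for all $e_i\in T^0$.*

**Proof** Let $\bar{\boldsymbol w}$ be feasible and let $\boldsymbol x$ be its restriction to $T^0$. For $e_j\notin T^0$, either $\hat w_j(\boldsymbol x)=w_j$ or $w_j<\hat w_j(\boldsymbol x)\le\bar w_j$. Hence $\hat{\boldsymbol w}(\boldsymbol x)$ costs no more than $\bar{\boldsymbol w}$.

Suppose that $x_i>R$ and $x_k<-R$. Decrease $x_i$ and increase $x_k$ at the same rate until $x_i=R$ or $x_k=-R$. This preserves $\sigma(\boldsymbol x)$ and increases no cost. After fewer than $n$ such steps, all coordinates are at most $R$ or all are at least $-R$. In both cases $\sigma(\boldsymbol x)=K$ gives $|x_i|\le M$ for all $i$. The cost is lower semicontinuous in $\boldsymbol x$, so it attains its minimum on this compact set. □

### 2.1 Replacing the costs by unit charges

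Fix a trial budget $B>0$ and an integer $r\ge1$, which controls the accuracy. Put

$$b=r^2m,\qquad \eta=B/b.$$

Let $D$ be the set of all $\boldsymbol x\in[-M,M]^{T^0}$ such that $f_j(\hat w_j(\boldsymbol x))\le B$ for every $e_j\in E$. These conditions say that $x_i\in[-M,M]\cap I_i(B)$ and $x_i\le\sup I_j(B)$ for $e_j\in\Omega_i$. Thus $D$ is a *box*, that is, a product of compact intervals. It may be empty.

For each $e_j\in E$ and each $s=1,\dots,b$, we create up to two *charges*, both having the *path* $P_j$.

- If the right end $t$ of $I_j(s\eta)$ is finite, we create an *upper charge* with threshold $t$. It is violated at $e_i\in P_j$ when $x_i>t$.
- If $e_j\in T^0$ and the left end $t$ of $I_j(s\eta)$ is finite, we create a *lower charge* with threshold $t$. It is violated at $e_j$ when $x_j<t$.

There are $N\le2mb$ charges. The path of a lower charge is always a single edge. Let $Q_i(v)$ be the set of charges violated at $e_i$ when $x_i=v$, and define

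$$Q(\boldsymbol x)=\bigcup_{e_i\in T^0}Q_i(x_i),\qquad F(\boldsymbol x)=|Q(\boldsymbol x)|.$$

Since each charge is violated on a half-line,

$$Q_i(v)\subseteq Q_i(v')\cup Q_i(v'')\quad\text{whenever }v\text{ lies between }v'\text{ and }v''.\tag{2.2}$$

**Lemma 3** *(a) If $\mathrm{OPT}\le B$, then some $\boldsymbol x^*\in D$ satisfies $\sigma(\boldsymbol x^*)=K$ and $F(\boldsymbol x^*)\le b$.*

*(b) If $\boldsymbol x\in D$ and $\sigma(\boldsymbol x)=K$, then $\hat{\boldsymbol w}(\boldsymbol x)$ is feasible and costs at most $\eta(F(\boldsymbol x)+m)$.*

**Proof** Let $\boldsymbol x\in D$, and let $\nu_j$ be the number of charges in $Q(\boldsymbol x)$ created for $e_j$. By (2.1), $\nu_j$ is the number of $s\in\{1,\dots,b\}$ with $f_j(\hat w_j(\boldsymbol x))>s\eta$. Since $f_j(\hat w_j(\boldsymbol x))\le b\eta$, we have

$$\eta\nu_j\le f_j(\hat w_j(\boldsymbol x))\le\eta(\nu_j+1).$$

Summing the right inequality gives (b). If $\mathrm{OPT}\le B$, the vector of Lemma 2 lies in $D$, and summing the left inequality gives (a). □

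### 2.2 A lower bound given by two vectors

We shall relax the equation $\sigma(\boldsymbol x)=K$ so that it only holds on average. Without preparation, this relaxation is too weak.

**Example 1** Let $T^0$ be a path, and join its ends by $n-1$ parallel non-tree edges. Take $\boldsymbol w=\boldsymbol 0$, $K=1$, and the unit Hamming distance with bounds $[0,1]$. Every feasible solution changes at least $n$ edges. Now set all weights to 1 with probability $1/(n-1)$, and change nothing otherwise. The expected weight of $T^0$ is $K$, while the expected cost is only 2.

The difficulty is that one tree edge can violate most of the charges. We remove it by partial enumeration, a device familiar from knapsack problems [20]. Let $\mathcal Z$ consist of all unions of fewer than $r^2$ sets of the form $Q_i(v)$, including the empty union. As $v$ grows, each charge enters or leaves $Q_i(v)$ at most once. Thus each tree edge gives at most $N+1$ sets, and

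$$|\mathcal Z|\le\big(n(N+1)\big)^{r^2-1}.\tag{2.3}$$

For $Z\in\mathcal Z$, put $F_Z(\boldsymbol x)=|Q(\boldsymbol x)\setminus Z|$. Let $D_Z$ be the set of $\boldsymbol x\in D$ such that every set $Q_i(x_i)\setminus Z$ contains at most $m$ upper charges and at most $m$ lower charges. These conditions are weak upper and lower bounds on $x_i$, found by sorting the thresholds. So $D_Z$ is again a box, and

$$|Q_i(x_i)\setminus Z|\le2m\qquad\text{for }\boldsymbol x\in D_Z,\ e_i\in T^0.\tag{2.4}$$

**Lemma 4** *If $\boldsymbol x^*\in D$ and $F(\boldsymbol x^*)\le b$, then some $Z\in\mathcal Z$ satisfies $\boldsymbol x^*\in D_Z$ and $|Z|+F_Z(\boldsymbol x^*)\le b$.*

**Proof** Start with $Z=\emptyset$. While some $e_i$ has $|Q_i(x_i^*)\setminus Z|>m$, add $Q_i(x^*_i)$ to $Z$. We always have $Z\subseteq Q(\boldsymbol x^*)$, and $|Q(\boldsymbol x^*)|\le r^2m$. Hence there are fewer than $r^2$ steps, and the final $Z$ is as required. □

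The next lemma applies minimum weight closures [18] and the chord method of Eisner and Severance [7].

**Lemma 5** *Suppose that $D_Z$ contains a vector with sum $K$. By $O(N+1)$ minimum cut computations on networks of size $O(n(N+n))$, we can find $\boldsymbol y,\boldsymbol z\in D_Z$ and $\alpha\in[0,\frac12]$ such that*

$$(1-\alpha)\sigma(\boldsymbol y)+\alpha\sigma(\boldsymbol z)=K\tag{2.5}$$

*and*

$$L:=(1-\alpha)F_Z(\boldsymbol y)+\alpha F_Z(\boldsymbol z)\le\min\{F_Z(\boldsymbol x)\mid\boldsymbol x\in D_Z,\ \sigma(\boldsymbol x)=K\}.\tag{2.6}$$

**Proof** Discard the charges in $Z$ and write $D_Z=\prod_i[l_i,u_i]$. We may assume $\boldsymbol l\ne\boldsymbol u$. Let $\Lambda$ consist of all thresholds and all $l_i,u_i$. Call a vector of $D_Z$ a *grid vector* if its coordinates lie in $\Lambda$. Let $\varphi$ be the convex function whose graph is the lower convex hull of the points $(\sigma(\boldsymbol x),F_Z(\boldsymbol x))$ of grid vectors.

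Let $\boldsymbol x\in D_Z$ have sum $K$. Rounding all coordinates down to $\Lambda$, or all up, violates no new charge, because violations are strict inequalities with thresholds in $\Lambda$. The sums of the two rounded vectors enclose $K$. Therefore $\varphi(K)\le F_Z(\boldsymbol x)$, and it suffices to find a segment of the hull above $K$.

We first minimize $F_Z-\lambda\sigma$ over grid vectors for a given real $\lambda$. Let $t^+$ be the successor of $t$ in $\Lambda$. Build a digraph as follows.

- For each $e_i\in T^0$ and $t\in\Lambda\cap[l_i,u_i)$, take a node $(i,t)$, meaning $x_i>t$. Its weight is $-\lambda(t^+-t)$ minus the number of lower charges of $e_i$ with threshold $t^+$.
- For each upper charge $q$ not violated by $\boldsymbol l$, take a node $q$ of weight 1.
- Whenever the nodes exist, add the arc from $(i,t^+)$ to $(i,t)$. Also add an arc from $(i,t)$ to $q$ if $q$ has threshold $t$ and its path contains $e_i$.

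A closure is a node set with no leaving arc. Closures without superfluous charge nodes correspond to grid vectors, and their weight is $F_Z-\lambda\sigma$ up to a constant. One minimum cut gives the inclusionwise smallest closure of minimum weight [18]. It corresponds to the minimizer with the smallest sum, whose point is a vertex of the hull.

Now maintain two hull vertices whose sums enclose $K$, starting with those of $\boldsymbol l$ and $\boldsymbol u$. Let $\lambda$ be the slope of their chord, and minimize $F_Z-\lambda\sigma$. If the minimum is attained on the chord, then the chord belongs to the hull and we stop. Otherwise, by convexity, we obtain a new vertex whose sum lies strictly between the two current sums. It replaces one of them so that $K$ stays enclosed.

The hull has at most $2(N+1)$ vertices, since $F_Z$ takes values in $\{0,\dots,N\}$ and a horizontal line contains at most two vertices. This bounds the number of iterations. At the end, write $K$ as a convex combination of the two sums, and let $\boldsymbol z$ be the vector with the smaller coefficient. □

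### 2.3 Combining the two vectors

In this subsection $Z,\boldsymbol y,\boldsymbol z,\alpha$ and $L$ are as in Lemma 5, and "charge" means a charge outside $Z$. List the paths of the charges violated by $\boldsymbol y$, followed by the paths of the charges violated by $\boldsymbol z$, keeping repetitions. The list has length $C=F_Z(\boldsymbol y)+F_Z(\boldsymbol z)$. This may be much larger than $L$, but $\alpha\le1-\alpha$ gives

$$\alpha C\le L.\tag{2.7}$$

For $U\subseteq V$, let $d(U)$ count the ends of listed paths that lie in $U$. Thus $d(V)=2C$.

A nonempty set $X\subseteq V$ divides the edges of $T^0$ into *pieces*. For each component $U$ of $T^0-X$, the tree edges with an end in $U$ form a piece with *interior* $U$. Each tree edge with both ends in $X$ is a piece with empty interior. If a piece contains exactly two vertices of $X$, the tree path between them is its *spine*. The following construction is a tree clustering in the manner of Frederickson [8].

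**Lemma 6** *We can find $X$ in polynomial time such that*

*(a) every interior $U$ satisfies $d(U)\le4rm$;*

*(b) at most $C/(rm)$ pieces have a spine;*

*(c) if a path of $T^0$ shares an edge with a piece $A$ and has no end in its interior, then $A$ has a spine, and the shared edges are exactly those of the spine.*

**Proof** Root $T^0$ and process its vertices from the leaves upwards. At a vertex $v$, let $U_v$ consist of $v$ and all descendants that can be reached from $v$ without meeting a marked vertex. Mark $v$ if $d(U_v)>4rm$. The sets $U_v$ of marked vertices are disjoint, so at most $C/(2rm)$ vertices are marked. Each component of unmarked vertices has $d$-value at most $4rm$.

Let $X$ consist of the root, the marked vertices, and the lowest common ancestors of pairs of marked vertices. Then (a) holds. The set $X$ is closed under taking lowest common ancestors and has at most $C/(rm)$ vertices besides the root.

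A component $U$ of $T^0-X$ has one neighbour in $X$ above it. It has at most one neighbour in $X$ below it, since the lowest common ancestor of two such neighbours would lie in $U$. So every piece contains one or two vertices of $X$. A piece with a spine contains the parent edge of its lower vertex in $X$, which proves (b).

Statement (c) is clear if the interior is empty. Otherwise the path meets the interior in a subpath and must leave it in both directions. It does so through two distinct vertices of $X$, so its edges in $A$ form the spine. □

A charge is violated *in* a set of tree edges if it is violated at one of them. It is *foreign* to a piece if its path has no end in the interior of that piece.

**Lemma 7** *Let $\boldsymbol x\in D_Z$ and let $A$ be a piece. At most $2m$ charges foreign to $A$ are violated by $\boldsymbol x$ in $A$. There are none if $A$ has no spine.*

**Proof** Let $q$ be such a charge. By Lemma 6(c), $A$ has a spine, and the path of $q$ meets $A$ exactly in that spine. Choose a spine edge $e_i$ with maximum $x_i$. This choice does not depend on $q$. If $q$ is an upper charge, it is violated at some spine edge and hence at $e_i$. If $q$ is a lower charge, its path is a single edge, so the spine is $\{e_i\}$. In both cases $q\in Q_i(x_i)\setminus Z$, and (2.4) applies. □

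Notice that Lemma 7 does not bound the number of paths crossing the piece, which may be very large. It bounds only the charges that become violated there.

Define the *size* of a piece with interior $U$ to be $d(U)+2m$ if it has a spine, and $d(U)$ otherwise. By Lemma 7, each of $\boldsymbol y$ and $\boldsymbol z$ violates at most that many charges in the piece. By Lemma 6,

$$\text{each piece has size at most }6rm,\quad\text{and the total size is at most }4C.\tag{2.8}$$

Partition the pieces into *groups*, and identify each group with the union of its pieces. A listed path is *split* if its two ends lie in interiors of pieces from different groups. For $\delta>0$ and $\kappa\ge1$, we call the partition a *$(\delta,\kappa)$-grouping* if at most $\delta C$ listed paths are split and every group has total size at most $6\kappa rm$. Making each piece its own group always gives a $(1,1)$-grouping.

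**Theorem 8** *Given a $(\delta,\kappa)$-grouping, we can find in polynomial time a vector $\boldsymbol x\in D_Z$ with $\sigma(\boldsymbol x)=K$ and*

$$F_Z(\boldsymbol x)\le\Big(1+\delta+\frac4r\Big)L+6\kappa rm.$$

**Proof** For a group $J$, define three numbers:

- $a_J$ is the number of charges violated by $\boldsymbol z$ in $J$;
- $a'_J$ is the number of charges violated by $\boldsymbol y$ in $J$ and in no other group;
- $\mu_J=\sum_{e_i\in J}(z_i-y_i)$.

Both $a_J$ and $a'_J$ are at most $6\kappa rm$. Let $s_y$ and $s_z$ be the numbers of split paths in the two parts of the list, so that $s_y+s_z\le\delta C$.

We first bound $\sum_Ja_J$. It counts the pairs $(q,J)$ such that $\boldsymbol z$ violates $q$ in $J$. In at most $F_Z(\boldsymbol z)+s_z$ of these pairs, the path of $q$ has an end in the interior of a piece of $J$. In any other pair, $q$ is violated in a piece of $J$ to which it is foreign. By Lemmas 6(b) and 7, there are at most $2m\cdot C/(rm)=2C/r$ such pairs.

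Similarly, suppose that $\boldsymbol y$ violates a charge in two groups. Then its path is split, or the charge is violated in a piece to which it is foreign. We obtain

$$\sum_Ja_J\le F_Z(\boldsymbol z)+s_z+\frac{2C}r,\qquad \sum_Ja'_J\ge F_Z(\boldsymbol y)-s_y-\frac{2C}r.\tag{2.9}$$

Next consider the continuous knapsack problem

$$\begin{aligned}\min\ &\sum_J(a_J-a'_J)\theta_J\\ \text{s.t. }&\sum_J\mu_J\theta_J=K-\sigma(\boldsymbol y),\qquad0\le\theta_J\le1.\end{aligned}\tag{2.10}$$

By (2.5), the choice $\theta_J=\alpha$ for all $J$ is feasible. There is an optimal solution $\boldsymbol\theta$ with at most one fractional coordinate. To find it, fix each variable with $\mu_J=0$ at its better bound, replace $\theta_J$ by $1-\theta_J$ where $\mu_J<0$, and apply the greedy rule. By (2.9) and (2.7),

$$\begin{aligned}F_Z(\boldsymbol y)+\sum_J(a_J-a'_J)\theta_J&\le F_Z(\boldsymbol y)+\alpha\Big(F_Z(\boldsymbol z)-F_Z(\boldsymbol y)+\delta C+\frac{4C}r\Big)\\&\le\Big(1+\delta+\frac4r\Big)L.\end{aligned}\tag{2.11}$$

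Now define

$$x_i=(1-\theta_J)y_i+\theta_Jz_i\qquad\text{for }e_i\in J.\tag{2.12}$$

Then $\boldsymbol x\in D_Z$ because $D_Z$ is a box, and $\sigma(\boldsymbol x)=K$ by (2.10). By (2.2), a charge violated by $\boldsymbol x$ is violated by $\boldsymbol z$ in a group with $\theta_J>0$, or by $\boldsymbol y$ in a group with $\theta_J<1$. Hence

$$F_Z(\boldsymbol x)\le\sum_{\theta_J>0}a_J+F_Z(\boldsymbol y)-\sum_{\theta_J=1}a'_J.$$

If $\boldsymbol\theta$ is integral, the right side equals the left side of (2.11). If $\theta_J$ is its fractional coordinate, the right side is larger by $(1-\theta_J)a_J+\theta_Ja'_J\le6\kappa rm$. □

## 3 Algorithms for the problem IOVMST$_f$

We first treat general networks and then networks with an excluded minor. The two algorithms differ only in the grouping and the choice of $r$.

### 3.1 An algorithm for general networks

For a trial budget $B$, Algorithm 1 tries every set $Z\in\mathcal Z$ of charges to be paid in advance. For each $Z$ it solves the relaxation and combines the two resulting vectors.

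---

**Algorithm 1** Approximate the problem $\mathbf{IOVMST}_f$ for a trial budget.

**Input:** $G=(V,E,\boldsymbol w)$, $T^0$, $K$, the costs $f_i$, a budget $B>0$ and an integer $r\ge1$.

**Output:** A feasible solution of (1.1) with an upper bound on its cost, or "failure".

1. Put $b:=r^2m$ and $\eta:=B/b$. Construct $D$, the charges and $\mathcal Z$.
2. **For** each $Z\in\mathcal Z$ such that $D_Z$ contains a vector with sum $K$ **do**
   - (a) compute $\boldsymbol y,\boldsymbol z,\alpha$ by Lemma 5;
   - (b) divide $T^0$ into pieces by Lemma 6;
   - (c) form a $(\delta,\kappa)$-grouping (on a general network, make each piece a group);
   - (d) solve (2.10) and record the vector $\boldsymbol x$ of (2.12).
3. **If** no vector was recorded, output "failure". **Otherwise** take a recorded $\boldsymbol x$ with minimum $F(\boldsymbol x)$, and output $\hat{\boldsymbol w}(\boldsymbol x)$ and the bound $\eta(F(\boldsymbol x)+m)$.

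---

**Theorem 9** *Every solution output by Algorithm 1 is feasible and costs at most the accompanying bound. Suppose that $\mathrm{OPT}\le B$ and that Step 2(c) always produces a $(\delta,\kappa)$-grouping. Then the algorithm does not fail, and the bound is at most $(1+\delta+11\kappa/r)B$.*

**Proof** The first statement is Lemma 3(b). For the second, take $\boldsymbol x^*$ from Lemma 3(a) and $Z$ from Lemma 4. This $Z$ is processed in Step 2, and (2.6) gives $L\le b-|Z|$. By Theorem 8, the recorded vector satisfies

$$\begin{aligned}F(\boldsymbol x)+m&\le|Z|+\Big(1+\delta+\frac4r\Big)(b-|Z|)+6\kappa rm+m\\&\le\Big(1+\delta+\frac4r+\frac{6\kappa}r+\frac1{r^2}\Big)b\le\Big(1+\delta+\frac{11\kappa}r\Big)b.\end{aligned}$$

Multiplying by $\eta$ completes the proof. □

**Theorem 10** *Let $0<\varepsilon\le1$. Given an oracle for the intervals $I_i(\beta)$ and numbers $0<B_1\le\mathrm{OPT}\le B_2$, a feasible solution of (1.1) of cost at most $(2+\varepsilon)\mathrm{OPT}$ can be found deterministically in time*

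$$(2m/\varepsilon)^{O(1/\varepsilon^2)}\log(2B_2/B_1).$$

**Proof** Take $r=\lceil33/\varepsilon\rceil$ and $\delta=\kappa=1$. Run Algorithm 1 with $B=B_1(1+\varepsilon/4)^s$ for $s=0,1,\dots$, up to the first value that is at least $B_2$. Return the solution with the smallest bound. One trial has $\mathrm{OPT}\le B\le(1+\varepsilon/4)\mathrm{OPT}$. By Theorem 9, the returned cost is at most

$$(2+\varepsilon/3)(1+\varepsilon/4)\mathrm{OPT}\le(2+\varepsilon)\mathrm{OPT}.$$

There are $O(\varepsilon^{-1}\log(2B_2/B_1))$ trials. By (2.3), each trial examines $(rm)^{O(r^2)}$ sets $Z$, and each set takes time polynomial in $r$ and $m$. □

For $r=1$ we have $\mathcal Z=\{\emptyset\}$. Thus, without any enumeration, Algorithm 1 already returns a solution of cost at most $13B$ whenever $\mathrm{OPT}\le B$.

### 3.2 An algorithm for networks with an excluded minor

The loss of the factor 2 comes from the split paths. If $G$ has no minor isomorphic to the complete graph $K_p$, their proportion can be made arbitrarily small. We use the following extension of Baker's decomposition of planar graphs [4].

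**Lemma 11** [6] *For each $p$ there is an integer $\gamma_p$ with the following property. For every $k\ge1$, the vertices of a $K_p$-minor-free graph can be partitioned in polynomial time into $k+1$ classes, any $k$ of which induce a graph of treewidth at most $\gamma_pk$.*

**Lemma 12** *For each $p$ and $\delta>0$ there is a constant $\kappa=\kappa(p,\delta)$, independent of $r$, such that a $(\delta,\kappa)$-grouping can be found in polynomial time whenever $G$ is $K_p$-minor-free.*

**Proof** Delete $X$ from $G$, contract each nonempty interior to one vertex, and simplify. The interiors are connected, so the resulting graph $G'$ is a minor of $G$. Give each vertex of $G'$ the size of its piece. We shall delete vertices of total size at most $\delta C$ so that every remaining component has size at most $6\kappa rm$.

Put $k=\lceil8/\delta\rceil$, $\omega=\gamma_pk$ and $\kappa=\lceil8(\omega+1)/\delta\rceil$. Apply Lemma 11 to $G'$ and delete the class of smallest size. By (2.8), its size is at most $\delta C/2$. Compute a rooted tree decomposition of the rest with width at most $\omega$, which takes linear time for fixed $\omega$ [5]. Declare all undeleted vertices *active*.

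While the active vertices have total size above $6\kappa rm$, choose a lowest node of the decomposition whose subtree contains active vertices of total size above $6\kappa rm$. Delete the active vertices in its bag, and make all vertices occurring in its subtree inactive.

The bag separates the child subtrees from each other and from the rest of the graph. So each component of the undeleted vertices that have just become inactive lies in one child subtree and has no active neighbour. By the choice of the node, it has size at most $6\kappa rm$. The vertices still active at the end satisfy the same bound.

There are at most $4C/(6\kappa rm)$ rounds, and each deletes size at most $6rm(\omega+1)$. Together they delete size at most $4C(\omega+1)/\kappa\le\delta C/2$.

Make each remaining component a group. Each deleted piece and each piece with empty interior forms a group by itself. The two ends of a listed path are adjacent in $G$. Hence a split path has an end in the interior of a deleted piece, and there are at most $\delta C$ split paths. □

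**Theorem 13** *Fix $p$ and $0<\varepsilon\le1$, and let $G$ be $K_p$-minor-free. Given the oracle and the numbers $B_1,B_2$ of Theorem 10, a feasible solution of (1.1) of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time polynomial in $m$ and $\log(2B_2/B_1)$.*

**Proof** Put $\delta=\varepsilon/4$, take $\kappa$ from Lemma 12, and then put $r=\lceil44\kappa/\varepsilon\rceil$. Use Lemma 12 in Step 2(c), and try the same budgets as in Theorem 10. The ratio is at most $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$. Since $r$ is a constant, the running time is polynomial. □

**Corollary 14** *Suppose that the $f_i$ are given explicitly as piecewise linear functions with rational data, where jumps and the value $\infty$ are allowed. For fixed $\varepsilon$ and $p$, the ratios of Theorems 10 and 13 are achieved in time polynomial in the input length, without given $B_1,B_2$. Under the weighted sum-type Hamming distance with bounds, both algorithms are strongly polynomial.*

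**Proof** We may take $\varepsilon$ rational. The intervals $I_i(\beta)$ are read off from the input. The numbers $\lambda$, $\alpha$ and $\theta_J$ are quotients of sums of integers, grid values and $K$, so all numbers have polynomial length.

We have $\mathrm{OPT}=0$ exactly when the box $D$ for $B=0$ contains a vector with sum $K$, and such a vector solves the problem. Suppose that $\mathrm{OPT}>0$. For each edge, take the breakpoint or open linear piece containing its weight in an optimal solution, and extend the linear cost to the closure of that piece. By lower semicontinuity, the extension is at least $f_i$. With Lemma 1 this gives a linear program of polynomial size whose value is OPT. Hence $2^{-\ell}\le\mathrm{OPT}\le2^{\ell}$, where $\ell$ is a fixed polynomial in the input length.

For the Hamming distance, let $\beta$ be the least value of $B$ in $\{c_1,\dots,c_m\}$ for which $D$ contains a vector with sum $K$. Then $\beta\le\mathrm{OPT}\le m\beta$, so the number of operations is bounded by a polynomial in $m$ alone. □

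## 4 Hardness of the problem IOVMST$_f$ under unit Hamming distance

For a vertex set $S$ of a $d$-regular graph $H$, let $e(S)$ be the number of edges inside $S$, and let $\partial S$ be the set of edges leaving $S$. The number of edges with at least one end in $S$ is

$$\iota(S)=d|S|-e(S)=\tfrac12\big(d|S|+|\partial S|\big).\tag{4.1}$$

The *Small Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [19] states that for every $\zeta>0$ there is $\xi>0$ for which the following two cases are NP-hard to distinguish. Here $H$ is a given $d$-regular graph and $g=\xi|V(H)|$.

(i) Some set $S$ of $g$ vertices has $|\partial S|\le\zeta dg$.

(ii) Every set $S$ of $g$ vertices has $|\partial S|\ge(1-\zeta)dg$.

The connection between SSEH and the minimization of $\iota(S)$ is due to Gandhi and Kortsarz [10]. We embed this minimization in (1.1).

Let $d\ge1$ and $2\le g\le|V(H)|$. Take a set $W$ of $g+|E(H)|+3$ new vertices, and two more vertices $o$ and $v_0$. Let $T^0$ be the star with centre $o$ and leaves $V(H)\cup W\cup\{v_0\}$. The tree edge $ov$ has weight 0 for $v\in V(H)$, weight 1 for $v\in W$, and weight $g+2$ for $v=v_0$.

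There are two kinds of non-tree edges. The edges of $H$ have weight 0. In addition, any two leaves of which at least one lies in $W$ are joined by an edge of weight 1. Finally, put $K=|W|+g+1=\boldsymbol w(T^0)-1$.

**Lemma 15** *Under the unit Hamming distance without bounds, this instance has*

$$\mathrm{OPT}=1+g+\min\{\iota(S)\mid S\subseteq V(H),\ |S|=g\}.$$

**Proof** Let $|S|=g$. Give weight 1 to $ov_0$, to the edges $ov$ with $v\in S$, and to the edges of $H$ with an end in $S$. The result is feasible by Lemma 1 and changes $1+g+\iota(S)\le|W|-2$ edges.

Conversely, consider an optimal solution. Each leaf is incident with at least $|W|-1$ non-tree edges of weight 1, so one of them is unchanged. By Lemma 1, all new tree weights are at most 1. In particular, $ov_0$ is changed. The new weights of the edges $ov$ with $v\in V(H)$ sum to at least $K-|W|-1=g$, so at least $g$ of them are positive. Choose a set $S$ of $g$ such vertices. Their tree edges are changed, and by Lemma 1 so is every edge of $H$ with an end in $S$. □

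**Theorem 16** *Consider (1.1) under the unit Hamming distance without bounds, where $T^0$ is a star and $K<\boldsymbol w(T^0)$. This problem is strongly NP-hard. Under SSEH, it is NP-hard to approximate within $2-\varepsilon$ for every fixed $0<\varepsilon<1$.*

**Proof** By Lemma 15 and (4.1), $H$ has a clique on $g$ vertices exactly when $\mathrm{OPT}\le1+g+dg-\binom g2$. The clique problem is NP-hard on regular graphs, since the independent set problem is NP-hard on cubic graphs [11]. All numbers in the instance are polynomially bounded, which proves the first statement.

For the second, apply SSEH with $\zeta=\varepsilon/19$. We may assume $g\ge2$. Form a set $S$ of $g$ vertices from whole components of $H$ and a connected part of one further component. At most one vertex is isolated in $H[S]$, so $2e(S)\ge g-1\ge g/2$ and $|\partial S|\le dg-g/2$. If $d<1/(2\zeta)$, this rules out case (ii).

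We may therefore assume $d\ge1/(2\zeta)$, which gives $1+g\le4\zeta dg$. By Lemma 15 and (4.1),

$$\mathrm{OPT}\le(1+9\zeta)\frac{dg}2\ \text{ in case (i)},\qquad \mathrm{OPT}\ge(2-\zeta)\frac{dg}2\ \text{ in case (ii)}.$$

Since $(2-\varepsilon)(1+9\zeta)<2-\zeta$, a $(2-\varepsilon)$-approximation distinguishes the two cases. □

With weights and bounds, the problem is NP-hard even when $G=T^0$. Indeed, for $\boldsymbol w=\boldsymbol0$ and bounds $[0,u_i]$, it asks for a cheapest set of edges whose values $u_i$ sum to at least $K$. This is the knapsack problem.

Every minor-closed class other than the class of all graphs excludes some $K_p$. Corollary 14 and Theorem 16 thus give the following classification.

**Corollary 17** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Consider (1.1) under the weighted sum-type Hamming distance, on networks whose underlying simple graphs lie in a minor-closed class $\mathcal C$. The infimum of the ratios achievable in polynomial time is 2 if $\mathcal C$ contains all graphs, and 1 otherwise.*

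## 5 A computational example of the problem IOVMST$_f$

**Example 2** Let $T^0$ consist of $e_i=o_1v_i$ for $i=1,2,3$, $e_i=o_2v_i$ for $i=4,5,6$, $e_7=o_1v_7$ and $e_8=v_7o_2$. The non-tree edges are $o_1o_2$ and the edges of the triangles $v_1v_2v_3$ and $v_4v_5v_6$. Take $\boldsymbol w=\boldsymbol 0$, $K=4.5$, and the unit Hamming distance with bounds $[0,1]$.

We trace Step 2 of Algorithm 1 with smaller parameters. We use one upper charge of threshold 0 per edge, take $Z=\emptyset$ and $D_Z=[0,1]^8$, and replace $4rm$ in Lemma 6 by 4. Then $F(\boldsymbol x)$ is the number of changed edges. Raising 0, 1, 2 or 3 of $e_1,e_2,e_3$ changes 0, 3, 5 or 6 edges, and the same holds for $e_4,e_5,e_6$. Raising 0, 1 or 2 of $e_7,e_8$ changes 0, 2 or 3 edges.

(1) The first chord joins $(0,0)$ and $(8,15)$. For $\lambda=15/8$ the minimizer is $\boldsymbol y=(0,0,0,0,0,0,1,1)$, with point $(2,3)$. The next chord has slope 2 and lies on the hull. Hence $\boldsymbol z=(1,\dots,1)$, $\alpha=5/12$ and $L=8$.

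(2) We have $C=18$. The $d$-values are 3 at each leaf, 4 at $v_7$, and 7 at $o_1$ and $o_2$. With root $o_1$ we get $X=\{o_1,o_2\}$. The pieces are $\{e_1\},\dots,\{e_6\}$ and $\{e_7,e_8\}$. Only the last has a spine, and the charge of $o_1o_2$ is foreign to it.

(3) Make each piece a group. The six single edges have $a_J-a'_J=3$ and $\mu_J=1$, while both numbers are 0 for $\{e_7,e_8\}$. One optimal solution of (2.10) gives $\boldsymbol x=(1,1,0,0.5,0,0,1,1)$, of cost 11.

(4) Use instead the groups $\{e_1,e_2,e_3\}$, $\{e_4,e_5,e_6\}$ and $\{e_7,e_8\}$, which split no path. Now (2.10) gives $\boldsymbol x=(\frac56,\frac56,\frac56,0,0,0,1,1)$, of cost 9. This is optimal, since at least five tree edges must be raised.

## 6 Conclusions and further research

Prescribing the optimal value turns the polynomially solvable inverse MST problem under the sum-type Hamming distance into a strongly NP-hard problem. It can nevertheless be approximated within $2+\varepsilon$, and within $1+\varepsilon$ when a fixed minor is excluded. The same ratios hold for all separable costs of Sect. 1 under the stated input assumptions. Under SSEH and $\mathrm P\ne\mathrm{NP}$, the factor 2 cannot be lowered on general networks.

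We have not determined whether the ratio exactly 2 is attainable in polynomial time, or whether the ratio $2+\varepsilon$ is attainable with an exponent independent of $\varepsilon$. It would also be useful to prove the lower bound without SSEH. Other natural directions are to prescribe the weights of several subtrees of $T^0$ at once, and to replace spanning trees by bases of other matroids.
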